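# Over finite times, hidden spiking networks with bounded coupling norm act as a few influential neurons plus Gaussian noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Unrecorded neurons are commonly summarized by effective interactions between the recorded neurons, together with a noise term. For spiking networks with strong synapses, of size $1/\sqrt N$ among $N$ neurons, existing derivations of this summary either neglect fluctuations or assume random wiring. Here we treat fixed, arbitrary wiring. We consider nonlinear Hawkes networks on a fixed time window, with smooth rates bounded above and away from zero, and with coupling filters that are bounded and Lipschitz in operator norm. This allows strong coupling, but excludes dense, tightly balanced networks obeying Dale's law.

We prove that the input to every neuron is a linear filter of at most $k$ spike trains plus a remainder that is Gaussian, on smooth finite-dimensional tests, up to an error of order $k^{-1/2+\varepsilon}$. The same Gaussian law persists under interventions on any fixed number of neurons. The bound does not depend on $N$, and the exponent $1/2$ is optimal. It follows that every sequence of such networks has a subsequential limit that is a countable Hawkes network driven by exogenous Gaussian noise. When no single hidden neuron strongly influences a fixed set of recorded neurons, the whole hidden network can be replaced, in total variation, by pairwise effective interactions and Gaussian noise. When all effective interactions are small, including self-interactions, they are given in mean square by the path expansion of Brinkman et al. with fluctuation-averaged gains.

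## Introduction

A model fitted to a few recorded neurons must say something about all the others. The usual choice is to let the hidden population modify the pairwise interactions and supply Gaussian common input [1, 2]. If this choice is correct, an enormous nonlinear circuit is visible only through a mean, a linear filter and a covariance. If it is wrong, measured interactions need not predict the response to a new stimulus. We would therefore like to know which circuits admit this reduction, and what replaces it in the others.

Brinkman, Rieke, Shea-Brown and Buice [3] expressed the effective interaction between two neurons as a sum over paths through hidden neurons. They found that these paths matter as much as direct synapses when weights scale as $1/\sqrt N$, a scaling supported by theory and experiment [4, 5]. Their derivation makes a mean field approximation and discards interactions of higher than pairwise order. At strong coupling, however, each hidden neuron receives fluctuations of order one, so neither step is justified merely by taking $N$ large. They also suggested that hidden networks might fall into universality classes once they are averaged out.

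Large-network theory addresses these questions one ensemble at a time. There are separate limits for weak dense coupling [6], sparse graphs [7] and strong random coupling [8, 9]. Clark [10] and Wakhloo and Mizera [11] recently used cavity and diagrammatic expansions to show that nonlinear networks have the covariances of linear networks with renormalized gains. The latter work also obtains the responses and covers a broad class of spiking models. Both rely on randomness in the couplings. For discrete-time iterations, rigorous universality results extend to semirandom matrices [12] and to particular classes of deterministic matrices [13]. These describe population averages, under conditions that make the matrix resemble a random one. A circuit shaped by development and learning need not satisfy such conditions.

We show that a bound on the operator norm of the coupling can take the place of all statistical assumptions on the wiring. Under this bound, the Gaussian description can fail only because individual hidden neurons exert a large influence, directly or through many weak paths. For any given accuracy, a number of such neurons independent of $N$ accounts for the failure.

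The proof draws on several earlier ideas. Low influences are known to produce Gaussian behavior in polynomials of independent variables [14], and regularity lemmas isolate the influential variables [15]. We also use the gradient method of Bakry and Émery [16] and the principle behind second-order Poincaré inequalities [17, 18]. The main new step is an estimate for the recurrent dynamics, uniform in $N$: if the *trial-averaged* effect of every single spike on a synaptic input is small, then its effect conditional on the past is also small, and so is the nonlinear interaction between spikes.

## Results

### Overview

We first give a condition under which the hidden network reduces to effective interactions and Gaussian noise (Theorem 1). We then drop that condition and show that each input can be described by retaining a bounded number of neurons (Theorem 2). This determines the form of large-network limits (Theorem 3). Finally, we establish the path expansion at strong coupling (Theorem 4). All proofs are in the Methods.

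### Model

We use the nonlinear Hawkes model of [3] on a window $[0,T]$. Neuron $i$ has spike train $dn_i$ and fires with conditional rate

$$\lambda_i(t)=\phi_i(V_i(t)),\qquad V_i(t)=\mu_i(t)+\sum_{j=1}^N\int_{[0,t)}J_{ij}(t-s)\,dn_j(s).\tag{1}$$

The drives $\mu_i(t)$ are arbitrary deterministic measurable functions. In particular, they can include the effect of any given history before time $0$. We write $\nu_i(t)=\mathbb E\lambda_i(t)$. Throughout, we assume that for some $K\ge1$:

- **(A1)** $1/K\le\phi_i\le K$, and the first six derivatives of $\phi_i$ are continuous and bounded by $K$.
- **(A2)** $\|J(t)\|\le K$ and $\|J(t)-J(t')\|\le K|t-t'|$ for $t,t'\in[0,T]$, where $\|\cdot\|$ is the operator norm.

The constant $K$ need not be small. Assumption (A2) admits $1/N$ coupling, zero-mean random $1/\sqrt N$ coupling, orthogonal matrices, bounded-degree graphs with large synapses, self-history filters, and sums of these. Below, $\varepsilon\in(0,1/2)$ is arbitrary, and $C$ denotes constants depending only on $K$, $T$ and $\varepsilon$. **No constant depends on $N$ or on the wiring.**

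We define interactions by intervention, as in a paired recording. For a function $F$ of the spike trains, the *response* $\rho^F_j(s)$ is the change in $\mathbb EF$ when neuron $j$ is made to fire one extra spike at time $s$. For $s<t$, let $G_{ij}(t,s)$ be the response of $V_i(t)$, and let $\chi_{ij}(t,s)$ be the response of $\lambda_i(t)$. Then

$$G(t,s)=J(t-s)+\int_s^tJ(t-t')\chi(t',s)\,dt'.\tag{2}$$

Let $R$ be a set of $N_{\rm rec}\ge1$ recorded neurons. In the *reference network*, these neurons are driven to fire as independent Poisson processes, at fixed rates in $[1/K,K]$. This amounts to making their $\phi_r$ constant, so (A1) and (A2) still hold. The *effective interaction* $J^{\rm eff}$ is the matrix $G$ of the reference network. Since recorded neurons no longer relay signals, it collects the direct synapse and all effects transmitted through hidden neurons. No approximation enters this definition.

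### When the hidden network is a linear filter plus Gaussian noise

Subtract from the input to a recorded neuron the part explained by effective interactions:

$$X_r(t)=V_r(t)-\sum_{r'\in R}\int_{[0,t)}J^{\rm eff}_{rr'}(t,s)\,dn_{r'}(s).$$

Let $\mu^{\rm eff}$ be the mean of $X$ in the reference network, and let $\xi$ be a centered Gaussian process with the same covariance as $X$ there. The *effective model* first draws $\xi$ and then generates spikes with rates

$$\lambda_r(t)=\phi_r\Big(\mu^{\rm eff}_r(t)+\sum_{r'\in R}\int_{[0,t)}J^{\rm eff}_{rr'}(t,s)\,dn_{r'}(s)+\xi_r(t)\Big).\tag{3}$$

**Theorem 1.** *Assume (A1) and (A2), and let*

$$\delta^2=\max_{r\in R}\iint_{0<s<t<T}\max_{h\notin R}|J^{\rm eff}_{rh}(t,s)|^2\,ds\,dt.\tag{4}$$

*The laws of the recorded spike trains in the full network (1) and in the effective model (3) differ in total variation by at most $C^{N_{\rm rec}}\delta^{1-\varepsilon}$. The same bound holds, with the same effective parameters, if any stimulus is added to the inputs of the recorded neurons in both models. The stimulus may depend on earlier recorded spikes.*

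The hypothesis concerns only average responses to single spikes. The conclusion controls the entire law of the recording, including any higher-order interactions and non-Gaussian noise that the hidden network generates.

Small synapses do not imply small $\delta$. Let a hidden Poisson neuron $0$ project with filter $g/\sqrt M$ onto $M$ relay neurons with drive $\mu$ and nonlinearity $\phi$. Let each relay project with filter $g/\sqrt M$ onto $r$. Then $\|J(t)\|=|g(t)|$ and every synapse tends to zero as $M\to\infty$, but Taylor expansion gives $J^{\rm eff}_{r0}\to\phi'(\mu)\,g*g$. Together the relays form one large synapse, and neuron $0$ must be kept in the description.

### A bounded number of neurons accounts for the non-Gaussian input

The next result makes no assumption about influences. An *intervention* on a set $A$ of neurons replaces their rates by arbitrary functions of time and the network's past, with values in $[0,K]$. Silencing and closed-loop stimulation are examples.

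**Theorem 2.** *Assume (A1) and (A2), and let $k\ge1$. For every neuron $i$ there are a set $S_i$ of at most $k$ neurons and deterministic filters $c_{ij}$, with $\sum_jc_{ij}(t,s)^2\le C$, such that the remainder $\eta_i$ in*

$$V_i(t)=\mathbb EV_i(t)+\sum_{j\in S_i}\int_{[0,t)}c_{ij}(t,s)\big(dn_j(s)-\nu_j(s)ds\big)+\eta_i(t)\tag{5}$$

*has the following property. Let $\eta=(\eta_{i_1}(t_1),\dots,\eta_{i_d}(t_d))$ for any neurons and times, and let $Z$ be a centered Gaussian vector with the covariance of $\eta$ in the unperturbed network. Let $\Psi\in C^3(\mathbb R^d)$ have partial derivatives of orders one to three bounded by $1$. Then, under any intervention on any set $A$, possibly empty,*

$$\big|\mathbb E^{\rm int}\Psi(\eta)-\mathbb E\Psi(Z)\big|\le C^{1+|A|}\,d^3\,k^{-1/2+\varepsilon}.\tag{6}$$

*The means and filters in (5) keep their unperturbed values.*

The remainder thus behaves as noise supplied from outside, even though it is generated by a recurrent circuit that receives input from the manipulated neurons.

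The exponent $1/2$ cannot be improved. Take $2k+1$ neurons with $\phi_i\equiv1$, whose only synapses are $J_{1j}\equiv(2k)^{-1/2}$ for $j\ge2$. Any set of $k$ neurons omits some $j\ge2$. Silencing that neuron shifts the mean of $\eta_1(T)$ by $T(2k)^{-1/2}$, whatever filters are chosen.

### The form of large-network limits

Letting $N$ and then $k$ tend to infinity makes the decomposition exact and gives a closed model.

**Theorem 3.** *Consider any sequence of networks with $N\to\infty$ that satisfy (A1) and (A2) with the same $K$, each with $N_{\rm rec}$ recorded neurons. There are a subsequence and a numbering of the neurons, recorded ones first, along which the law of $(n_1,\dots,n_m)$ converges for every $m$. The limit is a countable network without simultaneous spikes, with rates*

$$\lambda_i(t)=f_i\Big(t,\ \sum_{j=1}^\infty\int_{[0,t)}c_{ij}(t,s)\big(dn_j(s)-\nu_j(s)ds\big)+\xi_i(t)\Big).\tag{7}$$

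*Here the $\xi_i$ are jointly Gaussian, centered random elements of $L^2[0,T]$, and (7) is the rate conditional on all earlier spikes and on the entire trajectory of $\xi$. The filters are deterministic and satisfy $\sum_j\iint c_{ij}^2\le C$. The $\nu_j$ are the mean rates, and the series converges in $L^2(\mathbb P\otimes dt)$. The function $f_i(t,x)$ is the weak limit in $t$ of $\phi_i(\mathbb EV_i(t)+x)$.*

*If $J(t)=0$ for $t\le\tau_0$ throughout the sequence, for some delay $\tau_0>0$, then $f$, $c$, $\nu$ and the covariance of $\xi$ determine the limiting law.*

When $\phi_i$ is fixed and the mean input converges to $m_i(t)$, we simply have $f_i(t,x)=\phi_i(m_i(t)+x)$.

The familiar limits appear as special forms of (7). Weak coupling has neither filters nor noise, and bounded-degree coupling has filters but no noise. Independent strong couplings give noise but no filters, and symmetric strong couplings add a self-filter. Theorem 3 shows that no wiring obeying (A2) requires any further ingredient.

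### The path expansion at strong coupling

Individual effective interactions may be as small as $1/\sqrt N$, so computing them requires a finer estimate than Theorem 1. Let $\gamma(t)$ be the diagonal matrix of average gains $\gamma_i(t)=\mathbb E\phi_i'(V_i(t))$, and define

$$J^{\rm path}(t,s)=J(t-s)+\int_s^tJ(t-t')\,\gamma(t')\,J^{\rm path}(t',s)\,dt'.\tag{8}$$

Iterating (8) gives a convergent sum over directed paths, with a filter on each edge and a gain at each intermediate node. In a reference network $\gamma_r=0$, so only paths through hidden neurons contribute. For gains constant in time, this is the time-domain form of Eq. (2) of [3].

**Theorem 4.** *Assume (A1) and (A2). Suppose that, for either $B=J^{\rm path}$ or $B=G$,*

$$\frac1N\sum_i\iint_{s<t}\max_j|B_{ij}(t,s)|^2\,ds\,dt\le\delta^2,$$

*where the maximum includes $j=i$. Then*

$$\Big(\frac1N\sum_{i,j}\iint_{s<t}|G_{ij}-J^{\rm path}_{ij}|^2\,ds\,dt\Big)^{1/2}\le C\delta^{1-\varepsilon}.\tag{9}$$

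*In particular, this applies to $G=J^{\rm eff}$ in any reference network.*

The choice $B=J^{\rm path}$ means that, given the gains, the hypothesis can be checked on the prediction itself. The gain is the average slope of $\phi_i$, as in the theories of random networks [10, 11], whereas [3] uses the slope at the mean field input. The two generally differ by an amount of order one when the input variance is of order one.

Random signs suffice for the hypotheses of Theorems 1 and 4.

**Corollary 5.** *Assume (A1), and fix any graph, filter shapes and magnitudes. In each case below, let $\mathcal G$ be the event that (A2) holds after the signs are drawn.*

*(a) Suppose the filters from hidden to recorded neurons are bounded by $\delta_0$ and receive independent fair signs. Then the total variation distance in Theorem 1, multiplied by $1_{\mathcal G}$, has expectation at most $C^{N_{\rm rec}}\delta_0^{1-\varepsilon}$. The remaining wiring is arbitrary.*

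*(b) Suppose all filters are bounded by $\delta_0$ and receive independent fair signs. Then the left side of (9), multiplied by $1_{\mathcal G}$, has expectation at most $C\delta_0^{1-\varepsilon}$.*

The strongly coupled Erdős–Rényi and Watts–Strogatz wirings with mixed synapses in [3] satisfy (A2), with $\delta_0=O(\sqrt{\log N/N})$, with high probability. For a nonlinearity obeying (A1) and a fixed recorded fraction, the root-mean-square error per recorded pair is therefore $O(N^{-1+\varepsilon})$ in probability. The synapses themselves are of order $N^{-1/2}$.

## Discussion

These results give one precise version of the universality proposed in [3]. Suppose two hidden networks both have small $\delta$ and share $\mu^{\rm eff}$, the effective interactions within $R$, and the noise covariance. By Theorem 1 they produce nearly the same recording on a single trial, under every stimulus applied to the recorded neurons. Their sizes and architectures may be unrelated. When $\delta$ is not small, Theorems 2 and 3 identify what is missing, namely particular hidden neurons, coupled through linear filters.

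The noise must be retained when the model is fitted. Our effective interactions are responses to imposed spikes, and a fit to spontaneous activity that omits $\xi$ may attribute common input to interactions [1, 2].

Several restrictions remain:

- The constants grow rapidly with $K$, $T$ and $N_{\rm rec}$. We prove nothing about the infinite-time steady state.
- Assumption (A1) admits a logistic nonlinearity with a small spontaneous rate, but not an exponential or rectified linear one.
- Dense networks with $1/\sqrt N$ weights obeying Dale's law have operator norm of order $\sqrt N$ and violate (A2).
- Theorems 1–3 allow strong self-history and reciprocal connectivity, but Theorem 4 is informative only when effective self-interactions are small. It also takes the gains as given. For random wiring, [11] treats self-interactions and derives equations for the gains.
- Without a delay, we do not know whether the parameters in (7) determine a unique law.

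## Methods

### Notation and standard inequalities

We write $|v|_p$ for the $\ell^p$ norm, $\|A\|_p$ for the Schatten norm (the $\ell^p$ norm of the singular values), and $\circ$ for the entrywise product. A vector viewed as a one-column matrix has $\|v\|_p=|v|_2$. For a random matrix, put $\langle A\rangle_p=(\mathbb E\|A\|_p^p)^{1/p}$.

The exponent $p$ is an even integer, and constants may depend on it. In the proofs of the theorems we take $p\ge4/\varepsilon$. Let $dM_h=dn_h-\lambda_hdt$. We use three standard facts.

- **(F1)** $\|A\circ B\|_p\le\|A\|\|B\|_p$, also for the operator norm, and $\sum_j|A_{\cdot j}|_2^p\le\|A\|_p^p$ [19].
- **(F2)** $\|A+B\|_p^p+\|A-B\|_p^p\le2^{p-1}(\|A\|_p^p+\|B\|_p^p)$ [20].
- **(F3)** For predictable $g$, Kunita's inequality [21] bounds $\mathbb E|\sum_h\int g_hdM_h|^p$ by $C_p\mathbb E[(\int\sum_h\lambda_hg_h^2)^{p/2}+\int\sum_h\lambda_h|g_h|^p]$. By (A1), this is at most $C\int\mathbb E|g|_2^p\,dt$.

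### The effect of adding a spike

A *history* $\omega$ is a finite multiset of spikes $(j,s)$. A *functional* is a measurable function of $\omega$ that grows at most polynomially with the number of spikes. Rates are bounded, so all moments used below are finite.

Put $D_{k,s}F(\omega)=F(\omega+(k,s))-F(\omega)$, and let $D_sF$ be the column indexed by $k$. These differences commute and obey

$$D(FF')=F\,DF'+(DF)(F'+DF').$$

Let $F$ depend on the spikes in $[0,\tau]$. For a history $\omega$ in $[0,t]$, let $U(t,\omega)$ be the expectation of $F$ when the network continues from $\omega$ at time $t$. Define

$$u(t)=D_tU(t),\qquad H(t;s,s')_{kj}=D_{k,s}D_{j,s'}U(t)\quad(s,s'\le t).$$

For $Y(t,\omega)$ absolutely continuous in $t$, set $\mathcal LY=\partial_tY+\sum_h\lambda_h(t)D_{h,t}Y$. Along any history with distinct spike times,

$$dY=\mathcal LY\,dt+\sum_hD_{h,t}Y\,dM_h,$$

with integrands evaluated on the history just before $t$. Conditioning on the next spike gives $\mathcal LU=0$. Hence

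$$F=\mathbb EF+\sum_h\int u_h\,dM_h,\qquad \rho^F(s)=\mathbb Eu(s).\tag{10}$$

The first identity holds history by history. The martingale isometry and $\lambda_h\ge1/K$ give, for bounded predictable $g$,

$$\int|\rho^F-\mathbb Eg|_2^2\,ds\le K\operatorname{Var}\Big(F-\sum_h\int g_h\,dM_h\Big).\tag{11}$$

A *linear statistic* is $F=\text{const}+\sum_j\int a_j\,dn_j$ with deterministic $a$. It has $D_sF=a(s)$, vanishing second differences, and response

$$\rho^F(s)=a(s)+\int_s^T\chi(t,s)^{\mathsf T}a(t)\,dt.\tag{12}$$

We call it *admissible* if $\sup_s|a(s)|_2\le C$. By (A2), every $V_i(t)$ is admissible.

We also need the differences of the rates. Fix $t$ and $s,s'<t$, and write

$$\alpha(s)_{hk}=D_{k,s}\lambda_h(t),\qquad \zeta_{hkj}=D_{k,s}D_{j,s'}\lambda_h(t).$$

Multiply $y\mapsto\phi_h(V_h(t)+y)$ by a smooth cutoff that equals $1$ on $[-2K,2K]$ and is supported in $(-3K,3K)$. Its Fourier series gives

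$$\phi_h(V_h(t)+y)=\sum_{m\in\mathbb Z}\kappa_{mh}e^{imy/K}\quad(|y|\le2K),\qquad|\kappa_{mh}|\le C(1+|m|)^{-6}.$$

Let $\kappa_m=\operatorname{diag}_h(\kappa_{mh})$, and let $E_m(s)$ have entries $e^{imJ_{hk}(t-s)/K}-1$. Then

$$\alpha(s)=\sum_m\kappa_mE_m(s),\qquad \zeta_{hkj}=\sum_m\kappa_{mh}E_m(s)_{hk}E_m(s')_{hj}.\tag{13}$$

For any real matrix $B$, the matrix $(e^{iB_{hk}}-1)$ has norm at most $\|B\|+\|B\|^2/2$. Indeed, $|e^{ix}-1-ix|\le x^2/2$, and $(B_{hk}^2)$ has row and column sums at most $\|B\|^2$. Thus $\|E_m(s)\|\le2m^2$. Factoring the exponential and using (F1) also gives $\|E_m(s)-E_m(s')\|\le Cm^4|s-s'|$. Therefore

$$\|\alpha(s)\|\le C,\qquad\|\alpha(s)-\alpha(s')\|\le C|s-s'|.\tag{14}$$

### Bounds that do not depend on network size

The equation for each order of differences involves the next order. The following lemma closes this hierarchy by using the spiking noise to absorb the higher-order term. In Lemmas 6–8, expectations may be taken with the network started from any history, at any time no later than the one being estimated.

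**Lemma 6.** *Let $Y(t,\omega)$ be a real matrix of functionals, absolutely continuous in $t$, and put $\Theta_h=D_{h,t}Y$. Suppose that*

$$-\mathcal LY=\sum_h(A_h\Theta_h+\Theta_hB_h)+W,\qquad\|W\|_p\le C\Big(\sum_h\|\Theta_h\|_p^p\Big)^{1/p}+z,$$

*where $z\ge0$, and $A_h,B_h$ are real diagonal matrices with $\|\sum_hA_h^2\|,\|\sum_hB_h^2\|\le C$. Then*

$$\langle Y(t)\rangle_p\le C\Big(\langle Y(\tau)\rangle_p+\int_t^\tau(\mathbb Ez^p)^{1/p}dt'\Big).$$

*Proof.* Replace $Y$ by $\begin{pmatrix}0&Y\\Y^{\mathsf T}&0\end{pmatrix}$, and likewise $\Theta_h$ and $W$. Norms change by the factor $2^{1/p}$, and the sum becomes $\sum_h(P_h\Theta_h+\Theta_hP_h)$ with $P_h=\operatorname{diag}(A_h,B_h)$. For these symmetric matrices,

$$\mathcal L\operatorname{tr}Y^p=p\operatorname{tr}(Y^{p-1}\mathcal LY)+\sum_h\lambda_h\,b(\Theta_h),$$

where $b(\Theta)=\operatorname{tr}[(Y+\Theta)^p-Y^p-pY^{p-1}\Theta]$.

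We use two lower bounds on $b$. First, for real $x,y$,

$$y^p-x^p-px^{p-1}(y-x)\ge c_px^{p-2}(y-x)^2$$

with $c_p>0$, because $(v^p-1-p(v-1))/(v-1)^2$ is a strictly positive polynomial. Apply this to the eigenvalues of $Y$ and $Y+\Theta$, and sum against the squared overlaps of their eigenvectors. This gives $b(\Theta)\ge c_p\|\Theta Y^{p/2-1}\|_2^2$.

Second, combine (F2) for $Y+\Theta$ and $Y$ with the convexity bound $\|Y+\Theta/2\|_p^p\ge\|Y\|_p^p+\frac p2\operatorname{tr}(Y^{p-1}\Theta)$. This gives $b(\Theta)\ge2^{1-p}\|\Theta\|_p^p$.

For the drift terms we have

$$|\operatorname{tr}(Y^{p-1}P_h\Theta_h)|\le\|Y^{p/2}P_h\|_2\,\|\Theta_hY^{p/2-1}\|_2,\qquad\sum_h\|Y^{p/2}P_h\|_2^2\le C\|Y\|_p^p.$$

The term with $\Theta_hP_h$ has the same trace, and $|\operatorname{tr}(Y^{p-1}W)|\le\|Y\|_p^{p-1}\|W\|_p$. Since $\lambda_h\ge1/K$, Young's inequality absorbs every term containing $\Theta_h$ into $\sum_h\lambda_hb(\Theta_h)$. What remains is

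$$\mathcal L\|Y\|_p^p\ge-C\|Y\|_p^p-C\|Y\|_p^{p-1}z.$$

Thus $y=\langle Y\rangle_p$ satisfies $-(y^p)'\le Cy^p+Cy^{p-1}(\mathbb Ez^p)^{1/p}$. Apply Gronwall's inequality to $(y^p+\epsilon)^{1/p}$ and let $\epsilon\downarrow0$. ∎

**Lemma 7.** *Let $F$ be a row of any number of functionals of the spikes in $[0,\tau]$, so that $D_sF$ and $u(s)$ are matrices. Then*

$$\langle u(s)\rangle_p\le C\Big(\langle D_sF\rangle_p+\int_s^\tau\langle D_tF\rangle_p\,dt\Big),\tag{15}$$

$$(\mathbb E|F-\mathbb EF|_p^p)^{1/p}\le C\sup_{s\le\tau}\langle D_sF\rangle_p.\tag{16}$$

*Proof.* Applying $D_{k,s}$ to $\mathcal LU=0$ gives, for $t>s$,

$$-\mathcal LD_{k,s}U=\sum_h\alpha(s)_{hk}\,(D_{h,t}D_{k,s}U+u_h).\tag{17}$$

Use Lemma 6 with $Y=D_sU$, $A_h=\operatorname{diag}_k\alpha(s)_{hk}$, $B_h=0$ and $W=\alpha(s)^{\mathsf T}u$. Its hypotheses follow from (14). Since $Y(s)=u(s)$ and $Y(\tau)=D_sF$,

$$\langle u(s)\rangle_p\le C\Big(\langle D_sF\rangle_p+\int_s^\tau\langle u(t)\rangle_pdt\Big).$$

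Gronwall's inequality gives (15). For (16), apply (F3) to each component of (10), and sum using the column inequality in (F1). ∎

Starting the network from $\omega$ at time $s$ turns (15) into a bound for that history. Thus $|u(s,\omega)|_2\le C$ for admissible statistics. For all linear statistics, (10) and (15) give

$$\operatorname{Var}F\le C\int|a(s)|_2^2\,ds.\tag{18}$$

By (14), the bound $|u|_2\le C$ also holds for $F=b\cdot\lambda(\tau)$ with $|b|_2=1$. Hence $\|\chi\|\le C$. By (2), $G$ is then bounded and Lipschitz in $t$ in operator norm.

**Lemma 8.** *Let $F$ be a scalar functional of the spikes in $[0,\tau]$, with $\|(D_{k,s}D_{j,s'}F)_{kj}\|_p\le\theta$ for all $s,s',\omega$. Then*

$$\sup_{s,s'\le t}\langle H(t;s,s')\rangle_p\le C\Big(\theta+\int_t^\tau w(t')\,dt'\Big),\qquad w(t):=(\mathbb E|u(t)|_p^p)^{1/p}.$$

*Proof.* Write $H=H(t;s,s')$, $H'=H(t;t,s')$, $H''=H(t;s,t)$ and $\Theta_h=D_{h,t}H$. Put $\alpha=\alpha(s)$ and $\beta=\alpha(s')$. Applying both differences to $\mathcal LU=0$ gives

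$$-\mathcal LH_{kj}=\sum_h\Big[(\alpha_{hk}+\beta_{hj}+\zeta_{hkj})(\Theta_h)_{kj}+(\alpha_{hk}+\zeta_{hkj})H'_{hj}+(\beta_{hj}+\zeta_{hkj})H''_{kh}+\zeta_{hkj}u_h\Big].$$

This has the form in Lemma 6, with $A_h=\operatorname{diag}_k\alpha_{hk}$ and $B_h=\operatorname{diag}_j\beta_{hj}$. With $E_m=E_m(s)$ and $E_m'=E_m(s')$, Eq. (13) gives

$$\begin{aligned}W={}&\alpha^{\mathsf T}H'+H''\beta\\&+\sum_m\Big[E_m^{\mathsf T}\kappa_m(E_m'\circ H')+(E_m^{\mathsf T}\circ H'')\kappa_mE_m'+E_m^{\mathsf T}\kappa_m\operatorname{diag}(u)E_m'\Big]\\&+\sum_m\sum_h\operatorname{diag}((E_m)_{h\cdot})\,\kappa_{mh}\Theta_h\operatorname{diag}((E'_m)_{h\cdot}).\end{aligned}$$

By (F1) and $\sum_mm^4\|\kappa_m\|\le C$, the first two lines have Schatten norm at most $z=C(\|H'\|_p+\|H''\|_p+|u|_p)$.

In the third line, the sum over $h$ is the product of a block row, the block diagonal matrix with blocks $\kappa_{mh}\Theta_h$, and a block column. The outer factors have operator norms at most $\|E_m\|$ and $\|E'_m\|$. This line therefore has norm at most $C(\sum_h\|\Theta_h\|_p^p)^{1/p}$.

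Apply Lemma 6, take the supremum over $s,s'$, and use Gronwall's inequality. ∎

Taking $p=2$ and starting from any history at time $t$, we obtain

$$|u|_2\le C,\qquad\|H\|_2\le C\qquad\text{for every history}.\tag{19}$$

This holds for admissible statistics, where $\theta=0$. It also holds for $b\cdot\lambda(\tau)$ with $|b|_2=1$, where $\theta\le C$ by (13).

**Lemma 9.** *For $s<s'<\tau$, $\|\chi(\tau,s)-\chi(\tau,s')\|\le C|s-s'|$.*

*Proof.* Take $F=b\cdot\lambda(\tau)$ with $|b|_2=1$, and let $Y=D_sU-D_{s'}U$ on $[s',\tau]$. By (17),

$$-\mathcal LY_k=\sum_h\alpha(s)_{hk}D_{h,t}Y_k+\sum_h(\alpha(s)-\alpha(s'))_{hk}\big(H(t;t,s')_{hk}+u_h\big).$$

By (14), (19) and Cauchy–Schwarz, both the last sum and $Y(\tau)$ have Euclidean norm at most $C|s-s'|$. Lemma 6 gives the same bound for $Y(s')$.

Equations (17) and (19) also give $|\mathcal LD_sU|_2\le C$, so $\mathbb ED_sU(t)$ is Lipschitz in $t$. The claim follows because $\chi(\tau,s)^{\mathsf T}b=\mathbb ED_sU(s)$. ∎

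### Small average responses imply Gaussian fluctuations

For an admissible statistic define

$$\Delta(F)^2=\int_0^T|\rho^F(s)|_p^2\,ds\le C\int_0^T|\rho^F(s)|_\infty^{2-4/p}\,ds.\tag{20}$$

The inequality follows from $|\rho^F|_2\le C$ and interpolation.

**Proposition 10.** *Let $F$ be admissible and $\Delta=\Delta(F)$. Then*

$$\int_0^Tw(t)^2dt\le C\Delta^2,\qquad\langle H(t;s,s')\rangle_p\le C\Delta.\tag{21}$$

*If $\tilde F$ is also admissible and $Q(t)=\sum_j\lambda_ju_j\tilde u_j$, then $\int|Q-\mathbb EQ|\,dt$ has $L^2$ norm at most $C(\Delta+\tilde\Delta)$.*

*Proof.* The vector $u(t)$ is itself a family of functionals of the spikes up to time $t$. Its mean is $\rho^F(t)$, and its matrix of differences is $H(t;s,t)$. By (16) and Lemma 8,

$$w(t)\le|\rho^F(t)|_p+C\sup_{s\le t}\langle H(t;s,t)\rangle_p\le|\rho^F(t)|_p+C\int_t^Tw(t')\,dt'.$$

Gronwall's inequality gives $w(t)\le|\rho^F(t)|_p+C\Delta$, and (21) follows.

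Next, with $H=H(t;s,t)$ and $\alpha=\alpha(s)$,

$$D_{k,s}Q=\sum_j\alpha_{jk}u_j\tilde u_j+\sum_j(\lambda_j+\alpha_{jk})\big(H_{kj}\tilde u_j+\tilde H_{kj}u_j+H_{kj}\tilde H_{kj}\big).$$

We bound the Euclidean norms in $k$ using (19). The first sum contributes at most $C|u|_\infty$. By (F1), the terms linear in $H$ or $\tilde H$ contribute at most $C(\|H\|+\|\tilde H\|)$. For the last term,

$$\sum_k\Big(\sum_j|H_{kj}\tilde H_{kj}|\Big)^2\le\|H\|^2\|\tilde H\|_2^2\le C\|H\|^2.$$

Equation (16) with exponent $2$ now bounds the standard deviation of $Q(t)$ by $C(w(t)+\Delta+\tilde\Delta)$. Integrate over $t$. ∎

We next carry out the usual martingale comparison with a Gaussian, in a form that holds for each history. Let $F=(F^1,\dots,F^d)$ be centered admissible statistics with integrands $u^a$. Put $Q^{ab}=\sum_j\lambda_ju_j^au_j^b$, and let $F_t$ be the conditional mean of $F$ at time $t$. Let $Z_t$ be centered Gaussian with covariance $\int_t^T\mathbb EQ$, so that $Z_0$ has the covariance of $F$. For a set $A$ of neurons define

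$$q_{ab}=\int|Q^{ab}-\mathbb EQ^{ab}|\,dt,\qquad v_a=\int|u^a|_\infty\Big(dt+\sum_{j\in A}(dn_j+\lambda_jdt)\Big).$$

Proposition 10 and the isometry give

$$\|q_{ab}\|_{L^2}\le C\big(\Delta(F^a)+\Delta(F^b)\big),\qquad\|v_a\|_{L^2}\le C(1+|A|)\Delta(F^a).\tag{22}$$

**Lemma 11.** *Let the partial derivatives of $\Psi\in C^3(\mathbb R^d)$ of orders one to three be bounded by $B$. Put $\psi(t,x)=\mathbb E\Psi(x+Z_t)$ and $g_j=\psi(t,F_{t-}+u_j)-\psi(t,F_{t-})$, where $u_j=(u_j^a)_a$. For every history with distinct spike times,*

$$\Big|\Psi(F)-\mathbb E\Psi(Z_0)-\sum_{j\notin A}\int g_j\,dM_j\Big|\le CB\Big(\sum_{a,b}q_{ab}+d^2\sum_av_a\Big).\tag{23}$$

*Proof.* The function $\psi$ satisfies $\partial_t\psi=-\frac12\sum_{a,b}\mathbb EQ^{ab}\,\partial_a\partial_b\psi$. By (10) and the chain rule,

$$d\psi(t,F_t)=\sum_jg_j\,dM_j+\Big[\partial_t\psi+\sum_j\lambda_j(g_j-u_j\cdot\nabla\psi)\Big]dt.\tag{24}$$

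Taylor's theorem bounds the bracket in absolute value by

$$CB\Big[\sum_{a,b}|Q^{ab}-\mathbb EQ^{ab}|+\sum_j\Big(\sum_a|u_j^a|\Big)^3\Big].$$

By (19), the last sum is at most $Cd^2\sum_a|u^a|_\infty$. Finally, $|g_j|\le B\sum_a|u^a|_\infty$ controls the integrals with $j\in A$. ∎

### Derivation of the effective model (Theorem 1)

Work in the reference network. Each $X_r(t)$ is admissible, because $\|J^{\rm eff}\|\le C$. Recorded neurons do not react to added spikes. The response of $X_r(t)$ is therefore zero for a recorded spike, and $J^{\rm eff}_{rh}(t,s)$ for a spike of hidden neuron $h$. By (18), $\operatorname{Var}(X_r(t)-X_r(t'))\le C|t-t'|$, so $\xi$ has a continuous version and (3) is well defined.

Generate the recorded spikes by thinning. Each recorded neuron receives candidate times at Poisson rate $2K$, and accepts a candidate with probability equal to its current rate divided by $2K$. Let $\mathcal Y$ be the set of candidates $a=(r,t_a)$, marked as accepted or rejected. Put $d=|\mathcal Y|$ and $X_a=X_r(t_a)$.

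The full and reference networks differ only in the acceptance probabilities. Their likelihood ratio is therefore a product

$$\Psi_{\mathcal Y}(X)=\prod_{a\in\mathcal Y}\ell_a(X_a).$$

If $\nu_r$ denotes the reference rate, then $\ell_a$ is $\phi_r/\nu_r$ for an accepted candidate and $(2K-\phi_r)/(2K-\nu_r)$ for a rejected one. Its argument is shifted by the stimulus and by the filtered recorded spikes, both of which $\mathcal Y$ determines. Whatever the shifts, the partial derivatives of $\Psi_{\mathcal Y}$ up to order three are bounded by $C^d$.

Relative to its reference law, $\mathcal Y$ has density $\mathbb E[\Psi_{\mathcal Y}(X)\mid\mathcal Y]$ in the full network and density $\mathbb E_\xi\Psi_{\mathcal Y}(\mu^{\rm eff}+\xi)$ in the effective model.

Because (23) holds for every history, we may use it with $A=R$, the statistics $X_a-\mu_a^{\rm eff}$ for $a\in\mathcal Y$, and a test function that depends on $\mathcal Y$. Conditional on $\mathcal Y$, the hidden neurons of the reference network still fire with rates $\lambda_h$. The stochastic integrals in (23) thus have conditional mean zero, and the total variation distance satisfies

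$$\mathrm{TV}\le\mathbb E\Big[C^d\Big(\sum_{a,b\in\mathcal Y}q_{ab}+\sum_{a\in\mathcal Y}v_a\Big)\Big]\le C^{N_{\rm rec}}\Big(\mathbb E\sum_{a,b\in\mathcal Y}q_{ab}^2+\mathbb E\sum_{a\in\mathcal Y}v_a^2\Big)^{1/2}.$$

The second step uses Cauchy–Schwarz and the fact that $d$ is Poisson with mean $2KTN_{\rm rec}$.

The Mecke formula [22] evaluates an expected sum over distinct points of a Poisson process by inserting those points and integrating against the intensity. Here $u^a(t)=0$ for $t\ge t_a$. Hence $v_a$ depends only on spikes strictly before $t_a$, and $q_{ab}$ only on spikes strictly before $\min(t_a,t_b)$. Inserting the points changes neither quantity. Treating $a=b$ and $a\ne b$ separately and applying (22), we obtain

$$\mathrm{TV}^2\le C^{N_{\rm rec}}\sum_{r\in R}\int_0^T\Delta(X_r(t))^2\,dt.\tag{25}$$

By (20) and Jensen's inequality, each integral is at most $C\delta^{2-4/p}$. ∎

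### Selection of the influential neurons (Theorem 2)

Removing the largest responses once is not enough, because subtracting a spike train from $V_i$ also changes the response to every neuron upstream of it. We therefore choose the filters self-consistently.

Fix $i$ and $\delta\in(0,1/2]$. Let $\mathcal S_\delta(x)=\operatorname{sign}(x)(|x|-\delta)_+$ act on each coordinate, and put $a_j(t,s)=J_{ij}(t-s)$. On $0\le s\le t\le T$, solve

$$y(t,s)=a(t,s)+\int_s^t\chi(t',s)^{\mathsf T}\big[a(t,t')-c(t,t')\big]dt',\qquad c=\mathcal S_\delta(y).\tag{26}$$

The map $\mathcal S_\delta$ is $1$-Lipschitz and fixes $0$, and $\|\chi\|\le C$. Picard iteration and Gronwall's inequality give a unique solution, with $|c|_2\le|y|_2\le C$.

Use $c_{ij}=c_j$ in (5). Then $\eta_i(t)$ is a centered admissible statistic with coefficient $a-c$. By (12), its response is $y-c$, so

$$|\rho^{\eta_i(t)}(s)|_\infty\le\delta.\tag{27}$$

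It remains to count the neurons in $S_i=\{j:\sup_{t,s}|y_j(t,s)|>\delta\}$. The function $y$ is $C$-Lipschitz into $\ell^2$, with $C$ independent of $\delta$. In $s$ this follows from (A2) and Lemma 9. In $t$ it follows from (A2) and Gronwall's inequality.

Take dyadic grids of mesh $T2^{-l}$ on the triangle, for $l=0,\dots,L$. Choose $1\le L\le C\log(1/\delta)$ so that every value of $y$ is within $\delta/2$ of a value on the finest grid. Write each value on grid $l\ge1$ as a value at a nearest point of grid $l-1$ plus an increment, and count the values on grid $0$ as increments too.

At level $l$ there are at most $C4^l$ increments, each of norm at most $C2^{-l}$. Their squared norms therefore sum, over all levels, to at most $CL$. For each $j\in S_i$, some increment has $j$th coordinate at least $\delta/(2L+2)$ in absolute value. Thus

$$|S_i|\le C\delta^{-2}\log^3(1/\delta).\tag{28}$$

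For $k$ above a constant, $\delta=k^{-1/2+\varepsilon/2}$ gives $|S_i|\le k$. For smaller $k$, take $c=0$. In both cases (20) gives $\Delta(\eta_i(t))\le Ck^{-1/2+\varepsilon}$.

Under an intervention on $A$, the $M_j$ with $j\notin A$ remain martingales. The likelihood ratio with respect to the unperturbed network is at most $K^{2n_A}e^{KT|A|}$, where $n_A$ counts the spikes in $A$. Its $L^2$ norm is thus at most $C^{|A|}$. Take the intervened expectation of (23), and apply Cauchy–Schwarz and (22), to obtain (6). ∎

### Passage to the limit (Theorem 3)

*Numbering.* Let $c_i^l$ and $S_i^l$ be the filters and sets constructed above with $\delta=2^{-l}$. Number the recorded neurons first. At stage $l$, append all unnumbered members of $S_i^{l'}$, for $l'\le l$ and for every $i$ numbered before that stage. Also append one further neuron, if any remains. By (28), for fixed $i$ and $l$ the labels in $S_i^l$ are bounded independently of $N$.

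*Compactness.* Put $x_i=V_i-\mathbb EV_i$. By (16) and (18), $x_i(t)$ has bounded moments of every order, and $\mathbb E|x_i(t)-x_i(t')|^2\le C|t-t'|$. Its expected squared Sobolev $H^{1/4}$ norm is therefore bounded, so $x_i$ is tight in $L^2[0,T]$. The spike trains are dominated by independent Poisson processes of rate $K$. They are therefore tight, and their limits have no simultaneous spikes and no spikes at fixed times.

Choose a diagonal subsequence along which:

- $(n_i,x_i)_{i\ge1}$ converges in law;
- each of the uniformly Lipschitz functions $c_{ij}^l$ converges uniformly;
- each $\nu_i$, and each $\phi_i(\mathbb EV_i(\cdot)+x)$ with $x$ rational, converges weak-$*$ in $L^\infty[0,T]$.

The last limits extend to functions $f_i(t,x)$ that are $K$-Lipschitz in $x$. Approximating $x_i$ by step functions shows that $\int_s^t\lambda_i$ converges to $\int_s^tf_i(t',x_i(t'))\,dt'$, jointly with the other variables. The bound (18) passes to the limit for continuous coefficients supported on finitely many neurons. By density, it extends to $L^2([0,T];\ell^2)$.

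*The filters.* For each $i$, the limiting $c_i^l$ are bounded in the Hilbert space of square-integrable $\ell^2$-valued functions on the triangle. Let $c_i$ be a weak cluster point. By Mazur's lemma, there are finite convex combinations $\bar c_i^l$ of $\{c_i^{l'}:l'\ge l\}$ that converge in norm to $c_i$. By (18), the corresponding remainders $\bar\eta_i^l$ converge in $L^2(\mathbb P\otimes dt)$ to

$$\xi_i(t):=x_i(t)-\sum_j\int_{[0,t)}c_{ij}(t,s)\big(dn_j(s)-\nu_j(s)ds\big).\tag{29}$$

Use the same convex weights in the finite networks. There, by (27), $\bar\eta_i^l(t)$ is admissible and has all responses bounded by $2^{-l}$.

*Gaussianity.* Take neurons $i_1,\dots,i_d$ and unit vectors $\theta_a\in L^2[0,T]$. In the finite networks, $F^a=\int\theta_a\bar\eta^l_{i_a}dt$ is admissible, with $\Delta(F^a)\le C2^{-l/2}$. Apply (22) and (23) to $\Psi(x)=e^{ib\cdot x}$, and let first $N$ and then $l$ tend to infinity. The laws and second moments converge at both steps. Hence $(\int\theta_a\xi_{i_a}dt)_a$ is centered Gaussian.

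*The conditional rates.* Fix $j$ and $s<t$. Let $\Phi$ be a bounded continuous function of finitely many spike trains on $[0,s]$. In a finite network, $\Phi\cdot(M_j(t)-M_j(s))$ has mean zero and is orthogonal to integrals against $M_h$ for $h\ne j$. Equation (23) with $A=\{j\}$ therefore gives

$$\big|\mathbb E\big[e^{ib\cdot F}\,\Phi\,(M_j(t)-M_j(s))\big]\big|\le C_{b,d,\Phi}\,2^{-l/2}.$$

Take the same two limits. By a monotone class argument, the limiting increment $M_j(t)-M_j(s)$ has conditional mean zero given all of $\xi$ and all spikes up to time $s$. By (29), $x_j$ on $[0,s]$ is measurable with respect to this information. This proves (7).

*Uniqueness with a delay.* If $J$ vanishes on $[0,\tau_0]$, then the solution of (26) vanishes for $t-s\le\tau_0$, and so does $c$. Given $\xi$ and the spikes up to time $s$, the rates on $[s,s+\tau_0]$ are then known. By Watanabe's theorem [23], point processes with no common jumps and initially known intensities are conditionally independent Poisson processes. Induction over intervals of length $\tau_0$ determines the law. ∎

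### Derivation of the path expansion (Theorem 4)

Let $e(t,s)=\chi(t,s)-\gamma(t)G(t,s)$. We first show that, for each $i$ and $t$,

$$\int_0^t|e_{i\cdot}(t,s)|_2^2\,ds\le C\Delta^2,\qquad\Delta=\Delta(V_i(t)).\tag{30}$$

Take $F=V_i(t)-\mathbb EV_i(t)$ and $\Psi(x)=\phi_i(\mathbb EV_i(t)+x)-\gamma_i(t)x$. Then $\Psi(F)$ has response $e_{i\cdot}(t,\cdot)$, and $\mathbb E\Psi'(F)=0$. By (11), (22) and (23) with $A=\emptyset$, it suffices to prove $\int|\mathbb Eg|_2^2\,ds\le C\Delta^2$.

Taylor's theorem and (19) give $|g-\psi'(s,F_{s-})u|_2\le C|u|_\infty$. Applying (24) to $\psi'$ on $[s,T]$ shows that

$$|\mathbb E\psi'(s,F_s)|\le|\mathbb E\Psi'(F)|+C\Delta=C\Delta.$$

For a unit vector $b$, the differences of $b\cdot u(s)$ are $H(s;s',s)b$. By (16) and (21), the standard deviation of $b\cdot u(s)$ is therefore at most $C\Delta$. Since $\psi'$ and $|u|_2$ are bounded, splitting the expectation into a covariance and a product of means gives $|\mathbb E[\psi'\,b\cdot u]|\le C\Delta$. Hence $|\mathbb Eg(s)|_2\le C(\Delta+w(s))$, which proves (30).

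Now write

$$[B]_t^2=\frac1N\int_0^t\|B(t,s)\|_2^2\,ds,\qquad\Delta_B(t)^2=\frac1N\sum_i\int_0^t|B_{i\cdot}(t,s)|_p^2\,ds.$$

Equation (30) gives $[e]_t\le C\Delta_G(t)$. Subtracting (8) from (2) then yields

$$[G-J^{\rm path}]_t\le C\int_0^t\big([G-J^{\rm path}]_{t'}+\Delta_G(t')\big)\,dt'.$$

Since $|\cdot|_p\le|\cdot|_2$, we also have $\Delta_G(t)\le\Delta_{J^{\rm path}}(t)+[G-J^{\rm path}]_t$. For either choice of $B$, Gronwall's inequality gives

$$\sup_t\,[G-J^{\rm path}]_t\le C\int_0^T\Delta_B(t)\,dt.\tag{31}$$

Both $G$ and $J^{\rm path}$ have operator norm at most $C$. Interpolation as in (20), followed by Jensen's inequality, bounds the right side by $C\delta^{1-2/p}$. ∎

### Networks with random signs (Corollary 5)

Fix a neuron $i$ and condition on all signs outside row $i$. If $\mathcal G$ is still possible, then (A2) holds with constant $2K$ for every choice of the signs $\sigma_h$ in that row. Write the randomized filters of this row as $\sigma_hJ_{ih}$.

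Suppose first that $\phi_i$ is constant. Then $\chi$ does not depend on row $i$, and (2) reads

$$G_{ij}(t,s)=\sum_h\sigma_hB_{hj},\qquad B_{hj}=J_{ih}(t-s)1_{h=j}+\int_s^tJ_{ih}(t-t')\chi_{hj}(t',s)\,dt'.$$

In case (a), we take $i\in R$ and $j\notin R$ in the reference network. Only hidden $h$ then contribute, since the recorded rows of $\chi$ vanish.

The rows and columns of $\chi$ have bounded Euclidean norms. Hence $\max_j\sum_hB_{hj}^2\le C\delta_0^2$ and $\sum_{h,j}B_{hj}^2\le C$. Khintchine's inequality gives

$$\mathbb E_\sigma\sum_j|G_{ij}(t,s)|^p\le C\sum_j\Big(\sum_hB_{hj}^2\Big)^{p/2}\le C\delta_0^{p-2}.\tag{32}$$

Together with (25) and Jensen's inequality, this proves (a).

For (b), let a superscript $\circ$ denote the network in which $\phi_i$ is replaced by $1$. For $F=V_i(t)$, the identity (10) in that network can be written as

$$F=\mathbb E^\circ F+\sum_j\int u_j^\circ\,dM_j+\int u_i^\circ\,(\lambda_i-1)\,ds,$$

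where $M_j$ and $\lambda_i$ belong to the original network. The likelihood ratio $d\mathbb P/d\mathbb P^\circ$ has bounded second moment. Since $p\ge4$, Cauchy–Schwarz gives $\mathbb E|u^\circ(s)|_p^2\le Cw^\circ(s)^2$.

Using (11) with $g=u^\circ$, and then (21), we obtain

$$\Delta(F)^2\le C\int\mathbb E|u^\circ(s)|_p^2\,ds\le C\Delta^\circ(F)^2.$$

By (32), the right side has expectation over the signs at most $C\delta_0^{2-4/p}$. Equation (31) with $B=G$ proves (b). ∎
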